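# A Short Proof That Nested Ancestral Constraints Suffice for Learning Bayesian Network Structure

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider exact learning of a Bayesian network whose skeleton must lie in a given undirected graph that is divided into clusters. Kojima, Perrier, Imoto, and Miyano (2010) showed that the clusters can be optimized separately under nested sets of ancestral constraints. We give a self-contained proof that consists of one observation about cycles and one chain of inequalities. It dispenses with their exchange argument, proves the acyclicity that their argument takes for granted, and allows ties to be broken arbitrarily in each cluster. The same reasoning proves their theorem on merging clusters.

**Keywords:** Bayesian networks, structure learning, super-structure, ancestral constraints

## 1. Introduction

A decomposable score would let every vertex of a Bayesian network choose its parents independently, were it not for the requirement of acyclicity. Dynamic programming handles this requirement at a cost exponential in the number of vertices (Koivisto and Sood, 2004; Ott et al., 2004). Perrier et al. (2008) reduced the cost by confining the skeleton to a sparse undirected graph, the super-structure.

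Kojima et al. (2010) went further by cutting the super-structure into clusters. They direct the edges between clusters and forbid certain paths through each cluster. Their main result, Theorem 1, states that *nested* sets of such prohibitions suffice to recover a global optimum from separately computed local ones. Their proof argues that a global optimum is optimal on each cluster, since a better piece could otherwise be substituted. It does not show that the substitution leaves the graph acyclic, or that independently chosen local optima fit together.

In this study, we keep their choice of constraints but argue in the opposite direction. Any local networks that obey these constraints have an acyclic union, whatever their scores. Local and global optimality then follow together from a single chain of inequalities. We also prove the correctness of the cluster search, the pruning, and the merging, which are Theorems 2–4 of Kojima et al. (2010). No proof below depends on a cited result.

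## 2. Related Works

Let $G=(V,E)$ be a finite undirected graph, and let $s(w,P)$ be an arbitrary real score for the vertex $w$ with parent set $P$. The task is to minimize

$$s(N)=\sum_{w\in V}s(w,Pa_N(w)) \tag{1}$$

over the directed acyclic graphs $N$ whose skeleton is contained in $G$. We first review the work on which our proof draws.

### 2.1 Optimal Search

Ott et al. (2004) and Koivisto and Sood (2004) solve such problems by a recurrence over vertex subsets. Algorithm 1 below is the adaptation of that recurrence by Kojima et al. (2010). Chen et al. (2016) treat general ancestral constraints, supplied as background knowledge.

### 2.2 Optimal Search with Separators

Friedman et al. (1999, Propositions 5.4 and 5.5) observe that two acyclic graphs have an acyclic union if both respect one total order on the separator between them. They then optimize the two sides separately for each order. This is the closest precedent for our argument. It does not apply as stated, because it restricts all paths between separator vertices, whereas the constraints here restrict only paths from an in-vertex to an out-vertex.

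### 2.3 Parameterized Algorithms

Ordyniak and Szeider (2013) work along a tree decomposition and record parent sets and reachability relations on each bag. Ganian and Korchemna (2021) study parameters based on edge cuts. These works concern different algorithms, and we know of no later proof of the theorem on nested constraints.

### 2.4 Excluding Cycles by an Ordering

It is a classical device to exclude cycles by making every passage through a component advance in a common order. It appears in ordered attribute grammars (Kastens, 1980) and in deadlock-free routing (Dally and Seitz, 1987). We claim no novelty for the device itself.

## 3. Correctness of Edge Constrained Optimal Search

We begin with the definitions and the main theorem, and then follow the algorithm from a single cluster up to the whole graph. The notions and algorithms are those of Kojima et al. (2010), in lighter notation.

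### 3.1 Ancestral Constraints for a Cluster

**Definition 1 (clusters and networks)** *Fix a partition of $V$ into* clusters *$C_1,\dots,C_q$. A* cluster edge *joins two different clusters. A* network on *$W\subseteq V$ is an acyclic set $N$ of arcs $v\to w$ with $w\in W$ and $\{v,w\}\in E$. Its score is $s(N)=\sum_{w\in W}s(w,Pa_N(w))$. For $X\subseteq W$, the arcs of $N$ with head in $X$ form a network $N[X]$ on $X$.*

**Definition 2 (tentative direction map, in-vertex, and out-vertex)** *A* tentative direction map *(TDM) $\delta$ for $W$ directs each edge with exactly one end in $W$. The tails of the edges directed into $W$ are the* in-vertices *of $W$. The tails of those directed out of $W$ are its* out-vertices. *A network on $W$* follows *$\delta$ if all its arcs from outside $W$ are directed as in $\delta$.*

Thus in-vertices lie outside $W$ and out-vertices lie inside. Directing all cluster edges gives a TDM for every cluster at once.

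**Definition 3 (ancestral constraints)** *An* ancestral constraint set *(ACS) $\mathcal A$ is a set of pairs $(v,u)$, with $v$ an in-vertex and $u$ an out-vertex. It is* nested *(a NACS) if the sets $\mathcal A(v)=\{u:(v,u)\in\mathcal A\}$ form a chain under inclusion. A network is* $(\delta,\mathcal A)$-feasible *if it follows $\delta$ and has no directed path from $v$ to $u$ for any $(v,u)\in\mathcal A$. A feasible network of least score is* $(\delta,\mathcal A)$-optimal.

Optimal networks exist because the empty network is feasible.

**Definition 4 (constraints induced by an ordering)** *Let $\prec$ be a total order on $V$. An arc or directed path from $v$ to $u$* rises *if $v\prec u$. Given $W$ and $\delta$, the ACS* induced *by $\prec$ is*

$$\mathcal A(v)=\{u : u\text{ is an out-vertex and }u\prec v\}. \tag{2}$$

The following statement contains Theorem 1 of Kojima et al. (2010).

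**Theorem 1** *Let $N^*$ minimize (1). There are directions $\delta^*$ for the cluster edges and NACSs $\mathcal A_1^*,\dots,\mathcal A_q^*$ such that:*

*(a) each $N^*[C_i]$ is $(\delta^*,\mathcal A_i^*)$-optimal;*

*(b) for any $(\delta^*,\mathcal A_i^*)$-optimal networks $N_i$ on $C_i$, the union $N=\bigcup_i N_i$ is acyclic and minimizes (1).*

**Proof** Take a topological ordering $\prec$ of $N^*$, let $\delta^*$ make every cluster edge rise, and define $\mathcal A_i^*$ by (2). These sets grow with $v$, so they are nested. They require exactly that every path from an in-vertex to an out-vertex rise, so $N^*[C_i]$ is feasible.

A cycle in $N$ must use cluster edges, since each $N_i$ is acyclic. Cut it at their tails. Each piece enters some $C_i$ and stays there until the next such tail, so it is a path of $N_i$ from an in-vertex to an out-vertex. Thus every piece rises, which is impossible around a cycle. Hence $N$ is acyclic, and

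$$s(N^*)\le s(N)=\sum_i s(N_i)\le\sum_i s(N^*[C_i])=s(N^*). \tag{3}$$

The second inequality holds term by term, so equality in (3) gives both (a) and (b). ■

In particular, suppose that one optimal network is stored for every cluster, TDM, and NACS. Every acyclic union of stored networks, one per cluster, is a candidate in (1). By (b), the best such union is a global optimum.

In Kojima et al. (2010), the clusters are the components left after deleting an edge set $E^-$. An edge of $E^-$ with both ends in one component produces no in- or out-vertex, and we treat it as an ordinary edge. If $\delta^*$ is required to direct it too, we make it rise, and the proof is unchanged.

This completes the main theorem. The rest of the section shows how the local optima are computed and combined.

### 3.2 Searching a Cluster and Pruning

The next fact is asserted without proof in Definition 5 of Kojima et al. (2010). It is closely related to the correspondence between matrices with nested rows and acyclic orientations of complete bipartite graphs (Cameron et al., 2014).

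**Lemma 1** *Let $\mathcal A$ be a NACS and $N$ a network following $\delta$. Then $N$ is $(\delta,\mathcal A)$-feasible if and only if some ordering $\prec$ of $V$ is topological for $N$ and has $u\prec v$ for all $(v,u)\in\mathcal A$.*

**Proof** Such an ordering excludes every forbidden path. Conversely, let $N$ be feasible, and add an arc $u\to v$ for each $(v,u)\in\mathcal A$. Any cycle must use an added arc. If $u\to v$ and $u'\to v'$ are consecutive added arcs on it, possibly equal, then $N$ has a path from $v$ to $u'$. Hence $u'\in\mathcal A(v')\setminus\mathcal A(v)$, and nestedness gives $\mathcal A(v)\subsetneq\mathcal A(v')$. This cannot hold all around a cycle. The enlarged graph therefore has a topological ordering, which is the one required. ■

For $X\subseteq W$ and $w\in W\setminus X$, define the available parents of $w$ by

$$P(w,X)=\{x\in X:\{x,w\}\in E\}\ \cup\ \{v\notin W:\delta\text{ directs }v\to w\text{ and }\mathcal A(v)\subseteq X\}.$$

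**Algorithm 1:** Cluster search (Kojima et al., 2010)
**Input:** Set $W$, TDM $\delta$, and NACS $\mathcal A$
**Output:** A network on $W$

1. Put $\hat s(\emptyset)=0$.
2. For nonempty $X\subseteq W$, in order of size, compute
$$\hat s(X)=\min_{w\in X}\Big(\hat s(X\setminus\{w\})+\min_{Q\subseteq P(w,X\setminus\{w\})}s(w,Q)\Big).$$
3. Trace the minimizers back from $X=W$, and return the chosen parent sets.

**Theorem 2** *Algorithm 1 returns a $(\delta,\mathcal A)$-optimal network.*

**Proof** When expanded, the recurrence minimizes the score over all orderings of $W$ and all choices $Pa(w)\subseteq P(w,X_w)$, where $X_w$ is the set of predecessors of $w$. We check that these choices yield exactly the feasible networks.

Given such a choice, insert each in-vertex $v$ just after the last member of $\mathcal A(v)$, or at the front if there is none. Place the remaining vertices of $V$ anywhere. Every vertex now precedes its children, so the arcs form a network, and it is feasible by Lemma 1.

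Conversely, given a feasible network, restrict the ordering of Lemma 1 to $W$. If an in-vertex $v$ is a parent of $w$, then all of $\mathcal A(v)$ precedes $v$ and hence $w$. Thus $Pa(w)\subseteq P(w,X_w)$. ■

Call a list $S_{W,\delta}$ of networks following $\delta$ *complete* if it contains a $(\delta,\mathcal A)$-optimal network for every NACS $\mathcal A$. Running Algorithm 1 for every NACS gives a complete list.

The pruning rule of Kojima et al. (2010) skips $\mathcal A'$ when the stored optimum for some $\mathcal A\subseteq\mathcal A'$ also satisfies $\mathcal A'$. The list stays complete, because a minimizer over a set is a minimizer over every subset that contains it. This is their Theorem 3.

### 3.3 Assembling Clusters

**Algorithm 2:** Merging (after Kojima et al., 2010)
**Input:** Disjoint sets $W_1,W_2$ with lists for all their TDMs, and a TDM $\delta$ for $W=W_1\cup W_2$
**Output:** A list $S_{W,\delta}$

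1. Direct the edges between $W_1$ and $W_2$ in every possible way. Together with $\delta$, each way determines TDMs $\delta_1$ and $\delta_2$.
2. For each way, store all acyclic unions $N_1\cup N_2$ with $N_i\in S_{W_i,\delta_i}$.
3. At any time, a network may be discarded if another one, which is kept, has no larger score and satisfies every ancestral constraint that the discarded one satisfies.

The next statement is Theorem 4 of Kojima et al. (2010), with the discarding rule corrected as explained in Section 4.2.

**Theorem 3** *If the input lists are complete, then so is $S_{W,\delta}$.*

**Proof** Fix a NACS $\mathcal A$ and a $(\delta,\mathcal A)$-optimal network $M$, and take $\prec$ from Lemma 1. Make the edges between $W_1$ and $W_2$ rise, and give each $W_i$ the NACS induced by $\prec$. Then $M[W_i]$ is feasible, so the lists contain feasible networks $N_i$ with $s(N_i)\le s(M[W_i])$.

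In $N=N_1\cup N_2$, consider a cycle, or a path from an in-vertex of $W$ to an out-vertex of $W$. Cut it at the tails of the arcs that enter some $W_i$ from outside that $W_i$. The cycle contains such arcs, and the path begins with one. An out-vertex of $W$ is also an out-vertex of the part containing it. Each piece is therefore a path of some $N_i$ from an in-vertex to an out-vertex of $W_i$, and so it rises.

It follows that the cycle cannot exist and that the path rises. By the choice of $\prec$, a rising path violates no constraint of $\mathcal A$. Thus $N$ is $(\delta,\mathcal A)$-feasible, has $s(N)\le s(M)$, and is stored in step 2. Step 3 discards a $(\delta,\mathcal A)$-optimal network only in favor of another. ■

### 3.4 Resulting Algorithm

Compute complete lists for the clusters as in Section 3.2, and merge in any order until only $V$ remains. The final list is complete by Theorem 3. The only TDM and the only NACS for $V$ are empty, so the best member of this list minimizes (1).

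## 4. Comparison with the Original Proof

### 4.1 Benefit in Terms of Simplicity

Both proofs of Theorem 1 read the constraints off a topological ordering of $N^*$. The original route then has two stages. It must show by exchange that each $N^*[C_i]$ is locally optimal, and it must pass from these particular optima to the ones actually computed. Both stages require acyclicity, which the printed proof does not establish.

Our proof has one stage. It treats all clusters and all ties at once, and local optimality is a by-product of (3). The printed proof is itself only a paragraph, so the gain is in the number of steps needed for a complete argument rather than in printed length. Likewise, Theorem 3 uses one ordering and no exchange, where the original uses an ordering, its two restrictions, and a further exchange argument.

### 4.2 Case Study

Let $G$ be the triangle on $a,b,c$, with clusters $\{a\}$ and $\{b,c\}$. Let the score be a sum of arc costs: $-2$ for $c\to a$ and for $a\to b$, $-1$ for $b\to c$, and $+1$ for every other arc. The optimum is $c\to a\to b$. For the cluster $\{b,c\}$, the in-vertex is $a$, the out-vertex is $c$, and $\mathcal A^*=\{(a,c)\}$.

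*The exchange step needs a proof.* The optimum also satisfies the empty NACS. Under that NACS, the local network $a\to b\to c$ is strictly better, but substituting it creates a cycle. The validity of the exchange therefore depends on the particular constraints (2).

*Local optima need not respect the ordering.* The original proof of Theorem 4 derives acyclicity from the claim that the union respects the chosen ordering. Keep $c\prec a\prec b$ and make all scores zero. The network $\{b\to c\}$ is then optimal for $\mathcal A^*$, although its arc falls. Our proofs require only that paths from in-vertices to out-vertices rise.

*The printed discarding rule needs a correction.* Step F of the original Algorithm 4 removes a worse-scoring network when it satisfies all the constraints that the new network satisfies. The inclusion should be reversed, as in our step 3. To see this, restore the arc costs and merge $\{b\}$ with $\{c\}$ under the TDM $c\to a$, $a\to b$. If $a\to b\to c$ is generated last, the printed rule removes $\{a\to b\}$, which is the only optimum for $\{(a,c)\}$.

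Algorithm 1 also differs from the printed version in two details. It starts from $\hat s(\emptyset)=0$ rather than $\infty$, and it explicitly checks the direction of each entering edge.

## 5. Discussion and Conclusion

Nested constraints suffice because the constraints induced by one ordering make every passage through a cluster rise, and rising passages cannot close into a cycle. The score enters only through additivity, and the clusters need not be connected. We have not treated the optional block shrinkage or the running times in Kojima et al. (2010), since exactness does not depend on them.

Their abstract also calls the constraint sets necessary, although none of their theorems asserts this. Appendix A proves a precise worst-case version of that claim.

## Appendix A.

Let $k,l\ge1$. Take the clusters $C=\{x_1,\dots,x_k,u_1,\dots,u_l\}$ and $C'=\{v_1,\dots,v_k,y_1,\dots,y_l\}$, with edges $v_ix_i$, $x_iu_j$, $u_jy_j$, and $y_jv_i$ for all $i,j$. Let $\delta$ direct $v_i\to x_i$ and $u_j\to y_j$. The in-vertices of $C$ are then the $v_i$, and its out-vertices are the $u_j$.

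**Theorem 4** *For every NACS $\mathcal A$ for $(C,\delta)$, there is a score whose unique global optimum $N^*$ uses every cluster edge as directed by $\delta$, and for which $N^*[C]$ is $(\delta,\mathcal B)$-optimal for no ACS $\mathcal B$ other than $\mathcal A$.*

**Proof** Use a sum of arc costs. Call *heavy* all arcs $v_i\to x_i$ and $u_j\to y_j$, and the arcs $y_j\to v_i$ with $(v_i,u_j)\in\mathcal A$. Heavy arcs cost $-(kl+1)$, the $kl$ *light* arcs $x_i\to u_j$ cost $-1$, and all other arcs cost $+1$. One heavy arc thus outweighs all light arcs together.

For an ACS $\mathcal B$, let $M_{\mathcal B}$ consist of all arcs $v_i\to x_i$ and the light arcs with $(v_i,u_j)\notin\mathcal B$. This network is $(\delta,\mathcal B)$-feasible. Every $(\delta,\mathcal B)$-optimal network must therefore contain all arcs $v_i\to x_i$, and hence no light arc with $(v_i,u_j)\in\mathcal B$. It follows that $M_{\mathcal B}$ is the unique optimum.

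Let $N^*$ be $M_{\mathcal A}$ together with all heavy arcs. To obtain a topological ordering of it, apply Lemma 1 to $M_{\mathcal A}$ and move each $y_j$ to just after $u_j$. Since $N^*$ is acyclic, every global optimum contains all heavy arcs. It then contains no light arc with $(v_i,u_j)\in\mathcal A$, as that arc would close a cycle of length four. Hence $N^*$ is the unique global optimum. Finally, $N^*[C]=M_{\mathcal A}$ equals $M_{\mathcal B}$ only if $\mathcal B=\mathcal A$. ■

On these graphs, therefore, no NACS can be left out of the search before the score is known.

## References

P.J. Cameron, C.A. Glass, K. Rekvényi, and R.U. Schumacher. Acyclic orientations and poly-Bernoulli numbers. arXiv:1412.3685, 2014.

E.Y.-J. Chen, Y. Shen, A. Choi, and A. Darwiche. Learning Bayesian networks with ancestral constraints. *Advances in Neural Information Processing Systems*, **29**:2325–2333, 2016.

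W.J. Dally and C.L. Seitz. Deadlock-free message routing in multiprocessor interconnection networks. *IEEE Transactions on Computers*, **C-36**(5):547–553, 1987.

N. Friedman, I. Nachman, and D. Pe'er. Learning Bayesian network structure from massive datasets: The "sparse candidate" algorithm. *The 15th Conference on Uncertainty in Artificial Intelligence*, 1999. arXiv:1301.6696.

R. Ganian and V. Korchemna. The complexity of Bayesian network learning: Revisiting the superstructure. *Advances in Neural Information Processing Systems*, **34**, 2021. arXiv:2602.10253.

U. Kastens. Ordered attributed grammars. *Acta Informatica*, **13**:229–256, 1980.

M. Koivisto and K. Sood. Exact Bayesian structure discovery in Bayesian networks. *Journal of Machine Learning Research*, **5**:549–573, 2004.

K. Kojima, E. Perrier, S. Imoto, and S. Miyano. Optimal search on clustered structural constraint for learning Bayesian network structure. *Journal of Machine Learning Research*, **11**:285–310, 2010.

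S. Ordyniak and S. Szeider. Parameterized complexity results for exact Bayesian network structure learning. *Journal of Artificial Intelligence Research*, **46**:263–302, 2013.

S. Ott, S. Imoto, and S. Miyano. Finding optimal models for small gene networks. *Pacific Symposium on Biocomputing*, **9**:557–567, 2004.

E. Perrier, S. Imoto, and S. Miyano. Finding optimal Bayesian network given a super-structure. *Journal of Machine Learning Research*, **9**:2251–2286, 2008.
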